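# Shifting the Domain: A Short Proof of the Order-Preserving Bound of OpBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

OpBoost, due to Li et al., trains boosted trees on feature values that have been randomized under distance-based local differential privacy. Its central theoretical result bounds from below the probability that its basic mechanism, Global-map, keeps two values in order. The existing proof evaluates five double sums and then asserts, without argument, that the resulting expression is smallest at an end of the domain.

This paper gives a short and complete proof of the same bound for all parameters. It never evaluates a double sum. Instead, it moves the domain by one step and compares the outcomes that enter with those that leave. The argument also justifies the assertion about the end of the domain.

## 1 Introduction

In vertical federated learning, several parties hold different features of the same samples. A decision tree chooses its splits from the order of the feature values, so a privacy mechanism for tree boosting should disturb that order as little as possible.

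Li et al. [1] build the OpBoost framework on this principle. Its basic mechanism is Global-map, and its other two mechanisms, Adj-map and Local-map, use Global-map as a subroutine. Privacy follows from the triangle inequality. We take the main theorem to be the order-preserving bound for Global-map [1, Section 4.2], from which the bounds for the other two mechanisms are derived.

The proof in [1, Appendix A.2] divides the correctly ordered outcomes into five regions and finds a closed form for each. It then states that, for inputs at a given distance, the probability is smallest when one input is an endpoint of the domain, and estimates that case. The minimization is not proved. It is also not immediate, because both the numerator and the normalizing constants vary with the inputs.

**Observation.** Moving both inputs one step to the right is the same as moving the domain one step to the left. Only outcomes that use the entering or the leaving point are affected, and their total weight can be read off from the normalizing constants. This is enough to carry a bound from the endpoint to every other position.

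**Contribution.**

*A short proof:* Section 3 proves the bound of [1] using one shift and two geometric-series estimates. It relies on no outside result. The idea of starting from the endpoint is due to Li et al.; the shift replaces both their closed forms and their unproved minimization.

*Two consequences:* Section 4 shows that the endpoint is indeed the worst position. It also derives the Adj-map bound of [1], which needs a tie-breaking convention to be true. The main proof uses neither consequence.

## 2 Preliminaries

### 2.1 Differential Privacy

After a translation, the data domain is $\mathbb D_\bot=\{0,1,\dots,m\}$. Fix $\epsilon>0$ and let $q=e^{-\epsilon/2}\in(0,1)$.

**Definition 2.1** (*Global-map* [1]). On input $x\in\mathbb D_\bot$, Global-map outputs $i\in\mathbb D_\bot$ with probability $q^{|i-x|}/Z_x$, where

$$
Z_x=\sum_{i=0}^{x}q^i+\sum_{i=1}^{m-x}q^i=\frac{1+q-q^{x+1}-q^{|\mathbb D_\bot|-x}}{1-q}. \tag{1}
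$$

Replacing $x$ by $x'$ changes each weight $q^{|i-x|}$, and hence also their sum, by a factor of at most $e^{|x-x'|\epsilon/2}$. Each output probability therefore changes by a factor of at most $e^{|x-x'|\epsilon}$. This property is called $\epsilon$-distance-based local differential privacy ($\epsilon$-dLDP), and the argument is the standard one for the exponential mechanism [2].

### 2.2 Order-Preserving Desensitization

**Definition 2.2** (*Probabilistic order preservation* [1]). A mechanism preserves order with probability $\gamma(t)$ if its independent outputs $o_1,o_2$ on any inputs $x_1,x_2$ with $x_2-x_1=t\ge1$ satisfy $\Pr[o_2>o_1]\ge\gamma(t)$.

A tie counts as a failure. Here $t$ is the distance between the inputs, as in the proofs and the notation table of [1]. The definition there is printed with "$\le t$". That cannot be meant literally, since adjacent inputs would then inherit the guarantee for distant ones.

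## 3 Theoretical Analysis

**Theorem 3.1** (Li et al. [1]). *Let $x_1,x_2\in\mathbb D_\bot$ with $x_2-x_1=t\ge1$, and let $o_1,o_2$ be their independent outputs under Global-map. Then*

$$
\Pr[o_2>o_1]\ \ge\ 1-\frac{(1-q^2)\,t+1}{(1+q-q^{t+1}-q^{|\mathbb D_\bot|-t})(1+q)}\;q^t .
$$

By (1), the theorem says that $\Pr[o_1\ge o_2]\le\eta$, where

$$
\eta=\frac{q^t}{Z_t}\Big(t+\frac1{1-q^2}\Big).
$$

Fix $t$. For inputs $a$ and $b=a+t$, give each pair of integers $(i,j)$ the weight $w_a(i,j)=q^{|i-a|}\,q^{|j-b|}$. Call the pair *good* if $i<j$ and *bad* otherwise. Let $G_a$ and $B_a$ be the total weights of the good and the bad pairs in $\mathbb D_\bot^2$. The failure probability at position $a$ is then $B_a/(B_a+G_a)$.

### 3.1 Shifting the Domain

A step towards the middle adds good weight, and adds at most $q^t$ times as much bad weight.

**Lemma 3.2.** *If $0\le a<m-b$, then $\Delta G=G_{a+1}-G_a$ and $\Delta B=B_{a+1}-B_a$ satisfy $\Delta G\ge0$ and $\Delta B\le q^t\Delta G$.*

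*Proof.* We have $w_{a+1}(i+1,j+1)=w_a(i,j)$. So $G_{a+1}$ and $B_{a+1}$ are obtained by keeping the weight $w_a$ and replacing the domain by $\{-1,\dots,m-1\}$. With $\lambda=q^{a+1}$ and $\rho=q^{m-b}$, the two factors of $w_a$ take the following values.

| | at $-1$ (enters) | summed over $0,\dots,m-1$ | at $m$ (leaves) |
|---|---|---|---|
| $q^{\lvert i-a\rvert}$ | $\lambda$ | $Z_{a+1}-\lambda$ | $q^t\rho$ |
| $q^{\lvert j-b\rvert}$ | $q^t\lambda$ | $Z_b-\rho$ | $\rho$ |

The good pairs that enter are $(-1,j)$ with $0\le j<m$, and those that leave are $(i,m)$ with $0\le i<m$. The bad pairs that enter are $(i,-1)$ with $-1\le i<m$, and those that leave are $(m,j)$ with $0\le j\le m$. Hence

$$
\begin{aligned}
\Delta G&=\lambda(Z_b-\rho)-\rho(Z_{a+1}-\lambda)=\lambda Z_b-\rho Z_{a+1},\\
\Delta B&=q^t(\lambda Z_{a+1}-\rho Z_b).
\end{aligned}
$$

The hypothesis gives $\lambda\ge\rho$, and then (1) gives

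$$
Z_b-Z_{a+1}=(\lambda-\rho)\,\frac{q-q^t}{1-q}\ \ge\ 0 .
$$

Thus $\Delta G\ge0$, and $q^t\Delta G-\Delta B=q^t(\lambda+\rho)(Z_b-Z_{a+1})\ge0$. ∎

### 3.2 Utility Analysis of Global-map

*Proof of Theorem 3.1.* We may assume $\eta<1$. Reflecting the domain by $x\mapsto m-x$ and exchanging the two inputs preserves the failure probability, so we may also assume $x_1\le m-x_2$. We show by induction on $a=0,1,\dots,x_1$ that the failure probability at position $a$ is at most $\eta$, that is,

$$
(1-\eta)B_a\le\eta\,G_a. \tag{2}
$$

*Base case.* For $a=0$ and $j\in\mathbb D_\bot$, we have $\Pr[o_1\ge j]=q^j\,\dfrac{1+\dots+q^{m-j}}{1+\dots+q^m}\le q^j$. Conditioning on $o_2$ gives

$$
\Pr[o_1\ge o_2]\le\frac1{Z_t}\sum_{j\ge0}q^{|j-t|+j}=\frac{1}{Z_t}\Big(tq^t+\frac{q^t}{1-q^2}\Big)=\eta. \tag{3}
$$

*Inductive step.* For $0\le j<t$ we have $q^j+q^{t-j}\le1+q^t$, because $(1-q^j)(1-q^{t-j})\ge0$. Also $q^t(1+q)\le1+q^t$. Therefore

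$$
Z_t\le\sum_{j\ge0}q^{|j-t|}=\sum_{j=0}^{t-1}(q^{t-j}+q^j)+\frac{q^t}{1-q}\le(1+q^t)\Big(t+\frac1{1-q^2}\Big).
$$

This says that $\eta\ge q^t/(1+q^t)$, or equivalently $(1-\eta)q^t\le\eta$. For $a<x_1$ we have $a<m-x_2<m-b$, so Lemma 3.2 gives

$$
(1-\eta)\Delta B\le(1-\eta)q^t\Delta G\le\eta\,\Delta G .
$$

Adding this inequality to (2) proves (2) for $a+1$. ∎

## 4 Discussion

### 4.1 The Worst Position

The same induction establishes the minimization asserted in [1].

**Theorem 4.1.** *Among all inputs at distance $t\ge1$, the pairs $(0,t)$ and $(m-t,m)$ minimize $\Pr[o_2>o_1]$.*

*Proof.* See Appendix A.1. ∎

For fixed $q$ and $t$, the two sides of (3) have the same limit as $m\to\infty$, by dominated convergence. Theorem 3.1 is therefore asymptotically exact.

### 4.2 Adj-map and Ties

Adj-map cuts the domain into $k$ consecutive partitions of length $\theta$. On input $x$, it selects a partition by running Global-map with budget $\epsilon_{prt}$ on the index of the partition containing $x$. It then outputs a point $o$ of the selected partition with probability proportional to $e^{-|o-x|\epsilon_{ner}/2}$.

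**Corollary 4.2.** *Let $x_2-x_1=t\ge1$, $T=\lfloor t/\theta\rfloor$ and $q=e^{-\epsilon_{prt}/2}$. The independent outputs of Adj-map satisfy*

$$
\Pr[o_2>o_1]+\tfrac12\Pr[o_2=o_1]\ \ge\ 1-q^T\left(\frac{(1-q^2)T+1}{(1+q-q^{T+1}-q^{k-T})(1+q)}-\frac{(1-q)^2(T+1)}{2(1+q)^2}\right).
$$

*Proof.* See Appendix A.2. ∎

The left side is the probability of the correct order when ties are broken by a fair coin. In [1] this bound is stated for $\Pr[o_2>o_1]$ alone, and in that form it is false. Take $\theta=2$ and $e^{-\epsilon_{ner}/2}=1/2$, and let $x_1,x_2$ be the two points of one partition. As $\epsilon_{prt}\to\infty$, the right side tends to $1/2$, while $\Pr[o_2>o_1]$ tends to $(2/3)^2=4/9$. Theorem 3.1 needs no such convention.

## 5 Related Works

**Distance-based LDP.** McSherry and Talwar [2] introduce the exponential mechanism, and Chatzikokolakis et al. [3] extend differential privacy to general metrics. Gursoy et al. [4] and Roy Chowdhury et al. [5] use the distance-based exponential mechanism in the local model, and [1] adopts it as Global-map.

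**Order of Noisy Values.** Roy Chowdhury et al. [5] combine this mechanism with order-preserving encryption. Tian et al. [6] randomize bucket membership for federated tree boosting. Ding et al. [7] bound the probability of a tie under untruncated discrete Laplace noise, where translation invariance makes the position of the inputs irrelevant. The closest work is [1], to which Theorem 3.1 and the expression in Corollary 4.2 are due. We know of no earlier argument for Theorem 3.1 other than the one given there.

## 6 Conclusion

The order-preserving bound of Global-map can be proved without computing the order-preserving probability. At the end of the domain the bound is a geometric series, and each step towards the middle adds good and bad weight in a proportion that maintains it.

## A Proofs of the Consequences

### A.1 Proof of Theorem 4.1

We first show that $B_0\ge q^tG_0$. Fix $z\in\mathbb D_\bot$ and put $S_z=1+q+\dots+q^z$. At position $0$, the good pairs $(i,z)$ have total weight at most $q^{|z-t|}S_z$. The bad pairs $(z,j)$ have total weight $q^z\sum_{j=0}^zq^{|j-t|}$.

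- If $z\le t$, this bad weight equals $q^tS_z$.
- If $z>t$, it equals $q^z(S_t+q+\dots+q^{z-t})\ge q^zS_z$.

In both cases it is at least $q^t\cdot q^{|z-t|}S_z$. Summing over $z$ gives $B_0\ge q^tG_0$.

Hence $\eta_0=B_0/(B_0+G_0)<1$ satisfies $(1-\eta_0)q^t\le\eta_0$. It also satisfies (2) at $a=0$, with equality. The induction in Section 3.2 uses no other property of $\eta$, so the failure probability is at most $\eta_0$ at every position. By reflection, the pair $(m-t,m)$ attains $\eta_0$ as well. ∎

### A.2 Proof of Corollary 4.2

We follow the decomposition by selected partitions in [1, Appendix A.5], accounting for ties.

We use the classical monotone likelihood ratio argument. For $x\le x'$ and $0<r<1$, consider the laws proportional to $r^{|o-x'|}$ and to $r^{|o-x|}$ on a finite set of integers. Their ratio is nondecreasing in $o$. Their difference thus changes sign at most once, from negative to positive, and sums to zero. So the first law stochastically dominates the second.

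For independent $U,V$, write $s(U,V)=\Pr[U<V]+\frac12\Pr[U=V]$. This equals $1/2$ when the two laws agree. It does not decrease when $V$ is replaced by a stochastically larger variable.

Let $x_1$ lie in partition $i$, so that $x_2$ lies in a partition of index at least $i+T$. Let $I,J$ be the selected indices, and let $J'$ be an independent output of Global-map on the index $i+T$. If $I<J$, then $o_1<o_2$. Given any common value of $I$ and $J$, the outputs are independent and $o_2$ dominates $o_1$, so their conditional score is at least $1/2$. Since $J$ dominates $J'$,

$$
s(o_1,o_2)\ge s(I,J)\ge s(I,J').
$$

Suppose $T\ge1$. Theorem 3.1, with distance $T$ and domain size $k$, bounds $\Pr[I<J']$. By (1), every normalizing constant is at most $(1+q)/(1-q)$. The $T+1$ indices $i,\dots,i+T$ therefore give

$$
\Pr[I=J']\ge(T+1)\,q^T\,\frac{(1-q)^2}{(1+q)^2}.
$$

Adding half of this to the bound on $\Pr[I<J']$ proves the claim.

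If $T=0$, then $s(I,J')=1/2$, and the claimed lower bound is

$$
1-\frac1{(1-q^k)(1+q)}+\frac{(1-q)^2}{2(1+q)^2}\le\frac q{1+q}+\frac{1-q}{2(1+q)}=\frac12 .
$$

This completes the proof. ∎
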